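\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sstar}{\mathcal{S}^\star}
\newcommand{\Sigmastar}{\Sigma^\star}
\newcommand{\kstar}{k^\star}

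\title{How Many Extra Dimensions Does Efficient\\ Robust Subspace Recovery Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $r$-dimensional subspace from $n$ noisy samples, an $\epsilon$ fraction of which are replaced by an adaptive adversary. The RANSAC+ algorithm quickly finds a subspace of dimension $O(r)$ that nearly contains the true one, and then spends time exponential in $r$ to remove the extra dimensions. We determine how many of them can be removed efficiently. For Gaussian inliers, we give a polynomial-time algorithm that leaves $\widetilde O(\epsilon^2r^2/n)$ extra dimensions. We prove that this is optimal, up to logarithmic factors, in the low-degree model of computation. For general small-ball inliers the answer is $\widetilde\Theta(\epsilon^2r)$, even with polynomially many samples. For constant $\epsilon$ and $n=O(r)$, the tradeoff between time and dimension is abrupt: leaving only $r^{0.99}$ extra dimensions already requires degree $\Omega(r)$, the degree that corresponds to exponential time. The lower bound uses an adversary whose outliers coordinate to hide many spurious directions at once, and a general estimate for polynomial tests on the Grassmannian.
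\end{abstract}

\section{Introduction}

The usual reason to fit a subspace to data is to reduce their dimension without losing the signal. A subspace that is slightly too large serves this purpose almost as well as the exact one. When the data contain outliers, the distinction matters a great deal for computation. Known algorithms for exact \emph{robust subspace recovery} (RSR) from few samples take exponential time, while a sufficiently generous overestimate is easy to find. This leads to the following question.

\medskip
\noindent\emph{Given $n$ noisy samples from an unknown $r$-dimensional subspace $\Sstar\subseteq\RR^d$, some of them adversarial, how small a subspace that nearly contains $\Sstar$ can be found in polynomial time?}
\medskip

We call $\dim\cV-r$ the \emph{excess} of an estimate $\cV$. We work in the model of Chen, Ma and Fattahi~\cite{CMF}, except that we do not require absolute continuity.

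\begin{assumption}[Contamination]\label{as:cont}
Independent $N(0,\Sigma_\xi)$ noise is added to $n$ i.i.d.\ samples from a distribution $\cP$. An adversary sees the result and replaces at most $\lfloor\epsilon n\rfloor$ points by arbitrary \emph{outliers}, where $0<\epsilon\le0.1$. The other points are the \emph{inliers}.
\end{assumption}

\begin{assumption}[Clean distribution]\label{as:clean}
The distribution $\cP$ has mean zero and unknown covariance $\Sigmastar$, whose range $\Sstar$ has unknown dimension $r\ge1$. For a constant $t_0>0$ and every $v$, it satisfies the small-ball condition
$\mathbb{P}_{x\sim\cP}\big(|v^\top x|\ge t_0\sqrt{v^\top\Sigmastar v}\big)\ge3/4$.
\end{assumption}

Every centered Gaussian satisfies Assumption~\ref{as:clean} with $t_0=1/4$.

\subsection{Limits of the existing techniques}

RANSAC+~\cite{CMF} uses $O(r\log r)$ samples and has two stages. The first runs in polynomial time and has excess $O(r)$. The second has excess zero and takes time exponential in $r$. Nothing between these two points is established there. The exponential cost is attributed to worst-case NP-hardness, which does not address Gaussian inliers.

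The known average-case lower bounds come from the planted sparse vector problem~\cite{MW,DHPT}. They indicate that exact recovery is hard when $n\ll\epsilon^2r^2$. Their instances hide a single direction, however, so they are consistent with a polynomial-time algorithm of excess one. For constant $\epsilon$ and $n=O(r)$, these results place the best achievable excess anywhere between $1$ and order $r$. Planting many sparse vectors in the obvious way does not close the gap, because their effects on simple statistics add up and become visible.

\subsection{Summary of contributions}

We show that the problem is governed by the quantity $\epsilon^2r^2/n$.

On the algorithmic side, we give a polynomial-time filter with excess $\widetilde O(\epsilon^2r^2/n)$ for Gaussian inliers and $O(\epsilon^2r)$ for all small-ball inliers. It needs neither $r$ nor a bound on the condition number, and its sample size need not grow with $d$.

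Our main contribution is a matching lower bound against low-degree tests, for all sample sizes and corruption levels. The adversary creates $k$ spurious directions, and then adjusts the outliers in all other directions so that the evidence cancels. For constant $\epsilon$ and $n=\widetilde O(r)$, the bound says that either the excess or the degree is $r^{1-o(1)}$. In this sense the two stages of RANSAC+ are the only two options.

For outliers in general position, these results also locate the threshold for \emph{exact} recovery at every codimension. Up to logarithmic factors it is $n\asymp r+\epsilon^2r^2/(d-r)$.

\subsection{Related works}

\paragraph{RSR methods}
For noiseless data in general position, the algorithm of Hardt and Moitra~\cite{HM} and Tyler's estimator~\cite{Zhang} succeed when $d-r>\epsilon d$. Lerman and Zhang~\cite{LZ} recently settled the boundary case. Going beyond this threshold is hard in the worst case under the Small Set Expansion hypothesis~\cite{HM}, but is possible for randomly perturbed outliers~\cite{BCPV}. Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV} give a worst-case approximation that relaxes both the dimension and the number of points covered. It is informative when $d-r\gtrsim\epsilon d$. Sum-of-squares methods handle Gaussian inliers with a larger polynomial number of samples~\cite{BK}.

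\paragraph{Covariance estimation and sparse vectors}
Filtering and Frobenius-norm certificates come from robust covariance estimation~\cite{DKKLMS}. The work closest to our Gaussian algorithm is that of Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPT}. They estimate a $d$-dimensional covariance in relative spectral norm from $\widetilde O(\epsilon^2d^{2+2\gamma}+d^{1+\gamma})$ samples in time $n^{O(1/\gamma)}$, using certificates for high Schatten norms. We use their idea at order four, where a sharp estimate counts the spurious directions. Our small-ball algorithm uses the linear program of~\cite{SWW,DH}. Subexponential tradeoffs for a single sparse vector appear in~\cite{DKWB,GHR}.

\paragraph{Low-degree lower bounds}
The low-degree method is surveyed in~\cite{KWB}. Our construction draws on moment matching~\cite{DKS}, quiet planting~\cite{BKW} and the use of orthogonal invariance in~\cite{KMW}. Here the matched moments are those of a spectrum, and the outliers are dependent. Dependent outliers are known to be statistically more powerful than oblivious ones in mean testing~\cite{CHLLN}. Low-degree bounds are evidence of hardness, and not a proof of it. They can be beaten for discrete sparse vectors~\cite{ZSWB}, and for an RSR problem whose null distribution is a scale mixture~\cite{JV}.

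\subsection{Notation}
We write $\norm\cdot$ for the Euclidean or spectral norm, $\norm\cdot_F$ for the Frobenius norm, and $\mathrm P_\cV$ for the orthogonal projection onto $\cV$. For $S\subseteq[n]$, $P_S$ is the coordinate projection in $\RR^n$. The data matrix $X\in\RR^{n\times d}$ has the samples as rows. Before corruption, the $i$th sample is $Lw_i+\xi_i$, where $L\in\RR^{d\times r}$, $LL^\top=\Sigmastar$ and $w_i$ is isotropic. The positive constants $C,c$ may change from line to line. They depend only on $t_0$ unless stated otherwise. We count singular value decompositions and linear and semidefinite programs of polynomial size as polynomial-time operations.

\section{Main results}

Our algorithms are given $\epsilon$, $t_0$ and a noise level
\[
\sigma\ge\sqrt{\norm{\Sigma_\xi}+\tr(\Sigma_\xi)/n}.
\]

\begin{theorem}[Gaussian inliers]\label{thm:gauss}
Let $\cP=N(0,\Sigmastar)$ and $Cr\le n\le r^2$. Under Assumption~\ref{as:cont}, a polynomial-time algorithm returns, with probability at least $1-n^{-5}$, a subspace $\cV$ with
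\[
\dim\cV\le r+C\min\{\epsilon,\ \epsilon^2\log^4r\}\,\frac{r^2}{n},
\qquad \norm{(I-\mathrm P_\cV)(\Sigmastar)^{1/2}}\le C\sigma .
\]
\end{theorem}

\begin{theorem}[Small-ball inliers]\label{thm:sb}
Let $n\ge Cr$. Under Assumptions~\ref{as:cont} and~\ref{as:clean}, a polynomial-time algorithm returns, with probability at least $1-e^{-cn}$, a subspace $\cV$ with
\[
\dim\cV\le r+C\epsilon^2r,\qquad \norm{(I-\mathrm P_\cV)(\Sigmastar)^{1/2}}\le C\sigma/\sqrt\epsilon .
\]
\end{theorem}

For constant $\epsilon$, the error bounds improve on that of~\cite{CMF} by a factor of order $\sqrt r$. Our algorithms are slower than the first stage of RANSAC+.

\begin{corollary}[Exact recovery]\label{cor:exact}
Suppose that $\sigma=0$, that $\cP$ is absolutely continuous on $\Sstar$, and that every set of at most $d-r$ outliers is linearly independent modulo $\Sstar$. If Theorem~\ref{thm:gauss} or~\ref{thm:sb} applies with an excess bound smaller than $d-r$, then $\Sstar$ can be recovered exactly in polynomial time, with the same probability.
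\end{corollary}

We turn to the lower bound. A \emph{test of degree $D$} is a function
\[
F(X)=f_{X^\top X}\big(X(X^\top X)^{-1/2}\big),
\]
where each $f_W$ is a polynomial of degree at most $D$ with coefficients measurable in $W$. This includes all polynomials of degree $D$ in the data. It also lets the test whiten the data and use the sample covariance for free. Heuristically, degree $D$ corresponds to time $e^{\widetilde\Theta(D)}$, and polynomial time to $D=O(\log d)$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\delta>0$ there is $c=c(\delta)>0$ with the following property. Let $n\ge100d$, $0<\epsilon\le0.1$ and $\kstar=\epsilon^2d^2/n$. Let $k,D$ be positive integers such that either
\begin{itemize}
\item[(a)] $D\le c\min\{\kstar,(\kstar/k)^2\}$, or
\item[(b)] $k\le\min\{\epsilon n,d\}\,(c\,\epsilon d/n)^{q/2}$ and $D\le c\,\kstar k^{-4/q}$ for some integer $q\ge1$.
\end{itemize}
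Then there are distributions $\QQ_0,\QQ_1$ on $\RR^{n\times d}$ such that:
\begin{itemize}
\item[(i)] Under each, $X$ satisfies Assumption~\ref{as:cont} with $\Sigma_\xi=0$ and $\cP=N(0,\Sigmastar)$, for a random $\Sigmastar$. The nonzero eigenvalues of $\Sigmastar$ lie in $[1/2,1]$ with probability $1-e^{-\Omega(n)}$.
\item[(ii)] The rank of $\Sigmastar$ is $d$ under $\QQ_0$ and $d-k$ under $\QQ_1$. Under $\QQ_1$, any $k$ outliers are linearly independent modulo $\Sstar$.
\item[(iii)] Every test $F\in L^2(\QQ_0)$ of degree $D$ satisfies $|\EE_{\QQ_1}F-\EE_{\QQ_0}F|\le\delta\sqrt{\Var_{\QQ_0}F}$.
\end{itemize}
\end{theorem}

An algorithm with excess less than $k$ and error at most $1/2$ distinguishes the two distributions, since it must return $\RR^d$ under $\QQ_0$ and a proper subspace under $\QQ_1$. Here $r\asymp d$. If $\kstar\ge\log^2d$, part~(a) shows that excess $\kstar/\log d$ requires degree $\Omega(\log^2d)$. Thus Theorem~\ref{thm:gauss} and its consequence in Corollary~\ref{cor:exact} are optimal up to logarithmic factors. Part~(b) describes the regime of RANSAC+.

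\begin{corollary}[No intermediate tradeoff]\label{cor:dich}
Fix $\epsilon,\delta$ and $\gamma\in(0,1)$, and let $d\to\infty$ with $n\ge100d$. The conclusion of Theorem~\ref{thm:lower} holds in each of the following cases:
\begin{itemize}
\item $n=O(d)$, $k=\lfloor d^{1-\gamma}\rfloor$ and some $D=\Omega(d)$;
\item $n=O(d)$, some $k=\Omega(d)$ and $D=\lfloor d^{1-\gamma}\rfloor$;
\item $n=\widetilde O(d)$, some $k=d^{1-o(1)}$ and some $D=d^{1-o(1)}$.
\end{itemize}
\end{corollary}
\begin{proof}
In part~(b), take $q$ to be, respectively, the integer part of a small multiple of $\log d$, the integer $\lceil5/\gamma\rceil$, and $\lceil\sqrt{\log d}\,\rceil$.
\end{proof}

Finally, additional samples do not help under the small-ball condition alone, so Theorem~\ref{thm:sb} is optimal in the same sense.

\begin{corollary}[Small-ball inliers with many samples]\label{cor:many}
Take $\QQ_0,\QQ_1$ from Theorem~\ref{thm:lower} with $n=Cd$, so that $\kstar\asymp\epsilon^2d$. Suppose that a polynomial-time algorithm takes $\mathrm{poly}(d)$ noiseless $\epsilon$-corrupted samples from any $\cP$ satisfying Assumption~\ref{as:clean} with $t_0=1/4$, and with probability $0.9$ returns $\cV\supseteq\Sstar$ with excess less than $k$. Then $\QQ_0$ and $\QQ_1$ can be distinguished in polynomial time with success probability $3/4$.
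\end{corollary}

\section{Preliminaries}

We first collect standard facts about the clean samples. Put $Z_i=w_iw_i^\top-I_r$.

\begin{lemma}\label{lem:events}
Let $n\ge Cr$. With probability at least $1-e^{-cn}$:
\begin{itemize}
\item[(a)] $\sum_i\xi_i\xi_i^\top\preceq9\sigma^2nI$;
\item[(b)] for every $a\in\RR^r$, at least $0.7n$ indices satisfy $|\ip a{w_i}|\ge t_0\norm a$;
\item[(c)] for some $\cH$ with $|\cH|\le0.02n$, we have $\max_{i\notin\cH}\norm{w_i}^2\le200r$ and $\sum_{i\notin\cH}w_iw_i^\top\preceq CnI$.
\end{itemize}
If $\cP$ is Gaussian and $n\le r^2$, then with probability at least $1-n^{-7}$:
\begin{itemize}
\item[(d)] $0.9nI\preceq\sum_iw_iw_i^\top\preceq1.1nI$, $\norm{w_i}^2\le2r$, and $\ip{w_i}{w_j}^2\le Cr\log r$ for $i\ne j$;
\item[(e)] $\norm{\sum_i\beta_iZ_i}_F^2\le Cr^2\norm\beta^2$ for every $\beta\in\RR^n$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (d) are Gaussian concentration~\cite[Theorem 6.1]{Wai}. Part (b) is the VC inequality for complements of slabs. Part (c) combines the Markov and Hoeffding inequalities with~\cite[Appendix B]{CSV}. That result gives, for any isotropic distribution and $n\ge r$, a set of $0.99n$ samples with second moment matrix $O(I)$, with probability $1-e^{-cn}$.

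For (e), we use the following case of~\cite[Theorem 1]{ALPT}. Suppose that $N$ independent vectors in $\RR^N$ have uniformly subexponential marginals, and all have norm $O(\sqrt N)$ with probability $1-e^{-\sqrt N}$. Then the matrix they form has norm $O(\sqrt N)$ with probability $1-2e^{-c\sqrt N}$. Apply this to $N=r^2$ copies of $Z_i$.
\end{proof}

\begin{lemma}[Iterated noncommutative Khintchine inequality~\cite{HP,BLNH}]\label{lem:nck}
Let $Y=\sum_\gamma g^{(1)}_{\gamma_1}\cdots g^{(8)}_{\gamma_8}A_\gamma$, where the $A_\gamma$ are fixed matrices and the $g$'s are independent standard Gaussians. For $J\subseteq[8]$, let $A_J$ be the matrix obtained by adjoining $(\gamma_t)_{t\in J}$ to the row index and the other $\gamma_t$ to the column index. For $p\ge2$, the Schatten norms satisfy
$(\EE\norm Y_{S_p}^p)^{1/p}\le(Cp)^4\max_J\norm{A_J}_{S_p}$.
\end{lemma}

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most four, with $\pE1=1$ and $\pE f^2\ge0$. It \emph{satisfies} $g=0$ if $\pE[fg]=0$ whenever $\deg(fg)\le4$. Finding one subject to such constraints is a semidefinite program. Pseudo-expectations obey the Cauchy--Schwarz inequality. If $\pE$ satisfies $b^2=b$ and $b,f$ are affine, then $0\le\pE[bf^2]\le\pE[f^2]$.

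The lower bound uses classical facts about zonal polynomials. For a partition $\kappa$ of $l$, let $\mathsf Z_\kappa$ be the zonal polynomial, written in the power sums $p_1,p_2,\dots$ and normalized so that $p_1^l$ has coefficient one. It is evaluated at a matrix through the eigenvalues. Let $\pi_\kappa=f^{2\kappa}/(2l-1)!!$, where $f^{2\kappa}$ counts the standard tableaux of shape $2\kappa=(2\kappa_1,2\kappa_2,\dots)$. Give the box $\square=(i,j)$ the content $c(\square)=2j-i-1$. A tensor is \emph{traceless} if every contraction of two of its indices vanishes.

\begin{lemma}[{\cite[Chapters VI, VII]{Mac}, \cite[Chapter 7]{Mui}, \cite[Chapters 5, 10, 12]{GW}}]\label{lem:zonal}
Let $2l\le n$.
\begin{itemize}
\item[(a)] The span of the tensors $A^{\otimes l}$, over symmetric $n\times n$ matrices $A$, is an orthogonal sum $\bigoplus_{\kappa\vdash l}W_\kappa$. The projections satisfy $\ip{\pr_\kappa A^{\otimes l}}{B^{\otimes l}}=\pi_\kappa\mathsf Z_\kappa(AB)$, and
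\[
\dim W_\kappa=\frac{f^{2\kappa}}{(2l)!}\prod_{(i,j)\in2\kappa}(n+j-i)\le\frac{\pi_\kappa(2n^2)^l}{l!}.
\]
\item[(b)] The traceless tensors in this span form $\bigoplus_\kappa V_\kappa$ with $V_\kappa\subseteq W_\kappa$. Over all $|\kappa|\le n/2$, the $V_\kappa$ are absolutely irreducible and pairwise inequivalent representations of $O(n)$. The vectors of $V_\kappa$ fixed by $O(m)\times O(n-m)$ form a space of dimension at most one.
\item[(c)] $\mathsf Z_\kappa(I_m)=\prod_{\square\in\kappa}(m+c(\square))$. The power-sum coefficients of $\mathsf Z_\kappa$ are bounded in absolute value by those of $\mathsf Z_{(l)}$, and $\mathsf Z_{(l)}(z)=\EE(\sum_iz_ig_i^2)^l$ for standard Gaussian $g$.
\item[(d)] Give $\RR[p_1,p_2,\dots]$ the inner product in which monomials are orthogonal and $\norm{\prod_ap_a^{\gamma_a}}^2=\prod_a(2a)^{\gamma_a}\gamma_a!$. Then the $\mathsf Z_\kappa$ are orthogonal, and $\norm{\mathsf Z_\kappa}^2=2^ll!/\pi_\kappa$.
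\item[(e)] The space $\operatorname{span}\{\mathsf Z_{\kappa'}:\kappa'\subseteq\kappa\}$ is preserved by a common affine change of the variables, and by adding constants to the power sums.
\end{itemize}
\end{lemma}

Let $P$ and $\Pi$ be projections in $\RR^n$ of ranks $m$ and $d$, with $m+d\le n$. Put $\mu=\min\{m,d\}$ and $\nu=\max\{m,d\}$. Their \emph{overlap spectrum} $z\in[0,1]^\mu$ consists of the $\mu$ largest eigenvalues of $P\Pi P$. Every $z\in[0,1]^\mu$ occurs for some $\Pi$.

\begin{lemma}[Generalized Jacobi polynomials~\cite{JC,BF}]\label{lem:jacobi}
For uniformly random $\Pi$, the density of $z$ is proportional to $\prod_iz_i^{(\nu-\mu-1)/2}(1-z_i)^{(n-\nu-\mu-1)/2}\prod_{i<j}|z_i-z_j|$. For $|\kappa|\le\mu$, let $J_\kappa$ be the symmetric polynomial with leading form $\pi_\kappa\mathsf Z_\kappa$ that is orthogonal to all symmetric polynomials of lower degree. Then $J_\kappa\in\operatorname{span}\{\mathsf Z_{\kappa'}:\kappa'\subseteq\kappa\}$ and $\cA J_\kappa=-\theta_\kappa J_\kappa$. Here $\theta_\kappa=\sum_{\square\in\kappa}(1+2c(\square)/n)$ and
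\[
\cA=-\sum_i\Big(z_i-\frac\nu n\Big)\partial_i+\frac2n\bigg(\sum_iz_i(1-z_i)\partial_i^2+\sum_{i\ne j}\frac{(z_i+z_j)/2-z_iz_j}{z_i-z_j}\,\partial_i\bigg).
\]
\end{lemma}

\section{Proposed Algorithm}

Theorems~\ref{thm:gauss} and~\ref{thm:sb} use the same filter with different scoring rules. Any large subset of the data nearly spans $\Sstar$, so it suffices to find a large subset with few significant singular values. After whitening, each extra dimension is a direction in which the outliers carry almost all of the energy. A scoring rule looks for such directions.

\begin{algorithm}[H]
\caption{Dimension-reducing filter}\label{alg}
\begin{algorithmic}[1]
\Statex\textbf{Require:} samples $x_1,\dots,x_n$, noise level $\sigma$, tolerance $\eta\le1$, budget $B\le0.2n$, a scoring rule.
\For{each parameter $j\in[n]$, repeating $n$ times}
\State $A\gets[n]$.
\While{$|A|\ge n-B$}
\State Let the diagonal matrix $\Lambda$ hold the singular values of $X_A$ that exceed $3\sigma\sqrt n/\eta$.
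\State Let $V\in\RR^{d\times\hat r}$ hold their right singular vectors. Record its column space $\cV_A$.
\State Pass $j$ and the points $u_i=\Lambda^{-1}V^\top x_i$, $i\in A$, to the scoring rule.
\State If it returns no scores, \textbf{break}.
\State Delete one $i\in A$, chosen with probability proportional to its score $s_i$.
\EndWhile
\EndFor
\State\Return a recorded subspace of least dimension.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Filter}

Condition on the events of Lemma~\ref{lem:events}. Let $m=\lfloor\epsilon n\rfloor$, let $\mathcal I$ be a set of $n-m$ inliers, and put $K=10/t_0^2$. Note that $\sum_{i\in A}u_iu_i^\top=I_{\hat r}$.

\begin{lemma}\label{lem:white}
If $|A|\ge0.8n$, then $\norm{(I-\mathrm P_{\cV_A})L}\le10\sigma/(\eta t_0)$. Moreover, there is $\Gamma\in\RR^{r\times\hat r}$ such that
\[
u_i=\Gamma^\top w_i+e_i\quad(i\in A\cap\mathcal I),\qquad\sum_{i\in A\cap\mathcal I}e_ie_i^\top\preceq\eta^2I,\qquad\norm\Gamma^2\le K/n.
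\]
\end{lemma}
\begin{proof}
We have $|A\cap\mathcal I|\ge0.7n$. By Lemma~\ref{lem:events}(b),
\begin{equation}\label{eq:sb}
\big|\{i\in A\cap\mathcal I:|\ip a{w_i}|\ge t_0\norm a\}\big|\ge0.4n\qquad\text{for every }a.
\end{equation}
A unit vector $v\perp\cV_A$ has $\norm{X_Av}\le3\sigma\sqrt n/\eta$. By Lemma~\ref{lem:events}(a) and~\eqref{eq:sb}, $t_0\sqrt{0.4n}\,\norm{L^\top v}\le6\sigma\sqrt n/\eta$, which is the first claim. Take $\Gamma=L^\top V\Lambda^{-1}$ and $e_i=\Lambda^{-1}V^\top\xi_i$. The bound on the $e_i$ follows from Lemma~\ref{lem:events}(a). For unit $v$, \eqref{eq:sb} then gives $t_0\sqrt{0.4n}\,\norm{\Gamma v}\le1+\eta$.
\end{proof}

In particular, $\dim\ker\Gamma\ge\hat r-r$, and the inliers carry at most an $\eta^2$ fraction of the energy in any direction of $\ker\Gamma$.

\begin{proposition}\label{prop:filter}
Suppose that there are $j\in[n]$ and $\cB\subseteq[n]$ with $|\cB|\le0.6(B+1)$ such that, whenever $|A|\ge n-B$:
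\begin{itemize}
\item[(1)] if scores are returned, at most $1/5$ of their total lies outside $\cB$;
\item[(2)] if no scores are returned, then $\hat r\le r+\Delta$.
\end{itemize}
Then the output has dimension at most $r+\Delta$ with probability at least $1-2^{-n}$.
\end{proposition}
\begin{proof}
A run with parameter $j$ that does not break makes $B+1$ deletions, of which at least $0.4(B+1)$ lie outside $\cB$. The expected number of deletions outside $\cB$ is at most $0.2(B+1)$. By Markov's inequality, each of the $n$ runs breaks with probability at least $1/2$.
\end{proof}

\subsection{Analysis for Gaussian Inliers}

Take $\eta=1/20$ and $B=2m$. With parameter $j=k$, the rule seeks a pseudo-expectation in variables $(b_i)_{i\in A}$ and a symmetric $\hat r\times\hat r$ matrix $H$ that satisfies
\begin{equation}\label{eq:sdp}
b_i^2=b_i,\quad\sum_{i\in A}b_i=m,\quad H^2=H,\quad\tr H=k,\qquad\text{and has}\quad\pE\sum_{i\in A}(1-b_i)\norm{Hu_i}^2\le\eta^2k .
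\end{equation}
If one exists, the rule returns $s_i=\pE\norm{Hu_i}^2$. These scores sum to $k$.

\subsubsection{Step 1: A fourth-order certificate}

For $\beta=(\beta_1,\dots,\beta_n)$, put $|\beta|=\sum_i\beta_i$, $M=\sum_i\beta_iZ_i$ and $N=\sum_{i\ne j}\beta_i\beta_jZ_iZ_j$.

\begin{proposition}\label{prop:cert}
With probability at least $1-n^{-6}$, the following holds. If the $\beta_i$ are affine polynomials and $\pE$ satisfies $\beta_i^2=\beta_i$, then $\pE\norm N_F^2\le Cnr^2\log^4r\cdot\pE|\beta|^2$.
\end{proposition}
\begin{proof}
Define $\cM_{(i_1,i_3),(i_2,i_4)}=\tr(Z_{i_1}Z_{i_2}Z_{i_3}Z_{i_4})$ if the four indices are distinct, and $0$ otherwise. Let $M_i=\sum_{j\ne i}\beta_jZ_j$. Expand $\tr N^2$ and use inclusion--exclusion on coinciding indices. Modulo $\beta_i^2=\beta_i$, this gives
\begin{equation}\label{eq:expand}
\norm N_F^2=\ip{\beta^{\otimes2}}{\cM\beta^{\otimes2}}+\sum_i\beta_i\norm{Z_iM_i+M_iZ_i}_F^2-\frac12\sum_{i\ne j}\beta_i\beta_j\norm{Z_iZ_j+Z_jZ_i}_F^2 .
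\end{equation}
The last sum has nonnegative pseudo-expectation. For the middle sum, write $M_iZ_i=(M_iw_i)w_i^\top-M_i$. For real $\beta$, Lemma~\ref{lem:events}(d,e) gives $\norm{M_i}_F\le Cr\norm\beta$ and
\[
\norm{M_iw_i}\le\Big\|\sum_{j\ne i}\beta_j\ip{w_j}{w_i}w_j\Big\|+\sqrt n\,\norm\beta\norm{w_i}\le C\sqrt{nr\log r}\,\norm\beta .
\]
Hence $\norm{Z_iM_i+M_iZ_i}_F^2\le Cnr^2\log r\,\norm\beta^2$. This is an inequality between quadratic forms, so the middle sum contributes at most $Cnr^2\log r\cdot\pE|\beta|^2$. The first term contributes at most $\norm\cM\,\pE|\beta|^2$. It remains to show $\norm\cM\le Cnr^2\log^4r$.

Write $w_i=8^{-1/2}\sum_{t=1}^8g_i^{(t)}$ with independent standard Gaussian vectors $g_i^{(t)}$. For $s\ne t$ we have $\EE[g_i^{(s)}g_i^{(t)\top}\mid w]=Z_i/8$. Thus $\cM=8^4\,\EE[\cM'\mid w]$, where $\cM'$ has the entries
\[
\sum_{a_1,\dots,a_4\in[r]}\ \prod_{t=1}^4g^{(2t-1)}_{i_t,a_{t-1}}\,g^{(2t)}_{i_t,a_t}\qquad(a_0=a_4)
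\]
for distinct $i_1,\dots,i_4$, and zeros elsewhere. The eight Gaussians are the edges of the cycle $i_1a_1i_2a_2i_3a_3i_4a_4$.

Each matrix $A_J$ of Lemma~\ref{lem:nck} has entries in $\{0,1\}$. Its row index fixes $i_1,i_3$ and the endpoints of the edges in $J$. Its column index fixes $i_2,i_4$ and the endpoints of the other edges. Call a vertex \emph{shared} if both indices fix it, and let $\Omega$ be the product of the range sizes of the shared vertices. The largest row sum times the largest column sum is at most $n^4r^4/\Omega$, and this bounds $\norm{A_J}^2$.

Each path $i_ta_ti_{t+1}$ joins a row vertex to a column vertex, so it contains a shared vertex. The shared vertices therefore include two $i$'s, or one $i$ and two $a$'s, or four $a$'s. Since $r^2\ge n$, we get $\Omega\ge n^2$ and $\norm{A_J}\le nr^2$. Also $A_J$ has rank at most $n^8$. Lemma~\ref{lem:nck} with $p=\lceil\log n\rceil$, followed by the Jensen and Markov inequalities, completes the proof.
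\end{proof}

\subsubsection{Step 2: Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
The error bound is Lemma~\ref{lem:white}. Let $k_1=C\epsilon r^2/n$, $k_2=C\epsilon^2r^2\log^4r/n$, $k_0=\min\{k_1,k_2\}$ and $k=\lceil(220K)^2k_0\rceil$. We may assume $k\le n$. We verify Proposition~\ref{prop:filter} with $j=k$, $\cB=[n]\setminus\mathcal I$ and $\Delta=k-1$.

If $\hat r\ge r+k$, let $H$ project onto a $k$-dimensional subspace of $\ker\Gamma$, and let $b$ indicate an $m$-subset of $A$ that contains $A\setminus\mathcal I$. This solves~\eqref{eq:sdp}, which proves condition~(2).

For condition~(1), let $\pE$ solve~\eqref{eq:sdp}. Put $\beta_i=b_i$ for $i\in A\cap\mathcal I$ and $\beta_i=1$ for all other $i\in[n]$. Modulo $\sum b_i=m$, the polynomial $4m-|\beta|$ is a nonnegative constant plus $\sum_{i\in A\setminus\mathcal I}b_i$. Hence $\pE|\beta|\le4m$ and $\pE|\beta|^2\le16m^2$. Put $Y=\Gamma H$. Lemma~\ref{lem:events}(e), Proposition~\ref{prop:cert} and $\pE\norm H_F^2=k$ give
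\begin{equation}\label{eq:three}
\pE\norm M_F^2\le k_1n^2,\qquad\pE\norm N_F^2\le k_2n^4,\qquad\pE\norm{YY^\top}_F^2=\pE\norm{\Gamma H\Gamma^\top}_F^2\le K^2k/n^2 .
\end{equation}
Let $T=n\,\pE\norm Y_F^2$ and $R=\pE\ip M{YY^\top}$. For $i\in A\cap\mathcal I$ we have $Y^\top w_i=Hu_i-He_i$, so $\pE\sum_i(1-\beta_i)\norm{Y^\top w_i}^2\le4\eta^2k$. Using $\sum_i\beta_iw_iw_i^\top=|\beta|I+M$ and $4m\le0.4n$, we obtain
\begin{equation}\label{eq:T}
0.9\,T\le\pE\sum_{i=1}^n\norm{Y^\top w_i}^2\le4\eta^2k+0.4\,T+R .
\end{equation}
We bound $R$ in two ways. By Cauchy--Schwarz and~\eqref{eq:three}, $R\le K\sqrt{kk_1}$. Next, $M^2=N+\sum_i\beta_i^2Z_i^2$ and $Z_i^2\preceq2r\,w_iw_i^\top+I$. Therefore
\[
R^2\le\frac Tn\,\pE\norm{MY}_F^2\le\frac Tn\Big(Kn\sqrt{kk_2}+(2.2r+1)T\Big)\le TK\sqrt{kk_2}+0.02\,T^2,
\]
and so $R\le0.25\,T+2.5K\sqrt{kk_2}$. Inserting the two bounds in~\eqref{eq:T} gives $T\le16\eta^2k+10K\sqrt{kk_0}$. Consequently
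\[
\sum_{i\in A\cap\mathcal I}s_i\le2.2\,T+2\eta^2k\le38\eta^2k+22K\sqrt{kk_0}\le k/5.\qedhere
\]
\end{proof}

\subsection{Analysis for Small-ball Inliers}

Take $B=\lfloor0.2n\rfloor$, $K'=800K$ and $\eta=c_1\sqrt\epsilon$, where $c_1\le1/7$ is a small constant. Write $|v|_1=\sum_{i\in A}|\ip{u_i}v|$. With parameter $j$, the rule tries two tests in order.
\begin{itemize}
\item[(A)] Let $s_i=\norm{u_i}^2$ if $\norm{u_i}^2>K'j/n$, and $s_i=0$ otherwise. Return these scores if $\sum_is_i>20\eta^2\hat r$.
\item[(B)] For each $h\in A$ with $u_h\ne0$, minimize $|v|_1$ subject to $\ip{u_h}v=1$. If one of the computed minimizers has $|v|_1\le c_1\sqrt n\,\norm v$, return $s_i=\ip{u_i}v^2$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:sb}]
The error bound is Lemma~\ref{lem:white}. We verify Proposition~\ref{prop:filter} with $j=r$ and $\cB=([n]\setminus\mathcal I)\cup\cH$, which has at most $0.12n$ elements.

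\emph{Condition (1).} In test (A), an index $i\notin\cB$ with $s_i>0$ has $\norm{\Gamma^\top w_i}^2\le200Kr/n\le\norm{u_i}^2/4$. Hence $s_i\le4\norm{e_i}^2$, and these scores sum to at most $4\eta^2\hat r$.

In test (B), normalize $\norm v=1$, so that the scores sum to one. By~\eqref{eq:sb}, $0.4nt_0\norm{\Gamma v}\le|v|_1+\eta\sqrt n\le2c_1\sqrt n$. By Lemma~\ref{lem:events}(c), the score outside $\cB$ is at most $(\sqrt{Cn}\,\norm{\Gamma v}+\eta)^2$. This is at most $1/5$ for small $c_1$.

\emph{Condition (2).} Suppose that both tests fail. Test (A) gives $\hat r\le K'r+20\eta^2\hat r$, so $\hat r\le2K'r$. It then gives
\[
\sum_{i\in A\setminus\mathcal I}\norm{u_i}^2\le K'\epsilon r+20\eta^2\hat r\le2K'\epsilon r .
\]
Let $H$ project onto $\ker\Gamma$, and assume that its rank $k$ is positive. Then $\sum_{i\in A\setminus\mathcal I}\norm{Hu_i}^2\ge k/2$. So some $h$ satisfies $\norm{Hu_h}^2\ge k\norm{u_h}^2/(4K'\epsilon r)>0$. The feasible point $v_0=Hu_h/\norm{Hu_h}^2$ lies in $\ker\Gamma$, and hence
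\[
|v_0|_1\le(\sqrt m+\eta\sqrt n)\norm{v_0}\le2\sqrt{\epsilon n}/\norm{Hu_h}.
\]
The minimizer $v$ for this $h$ has $|v|_1\le|v_0|_1$ and $\norm v\ge1/\norm{u_h}$. Since test (B) fails, $c_1^2n<16K'\epsilon^2rn/k$. Thus $\hat r-r\le k\le16K'\epsilon^2r/c_1^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The output satisfies $\Sstar\subseteq\cV\ne\RR^d$. So $\cV$ contains fewer than $d-r$ outliers, and they are independent modulo $\Sstar$. None of them lies in the span of the other data points in $\cV$. Almost surely, every inlier does. This identifies the inliers, and they span $\Sstar$.
\end{proof}

\section{Proposed Adversary}

We now prove Theorem~\ref{thm:lower}. Its hypotheses imply $\kstar\ge1/c$, so $\epsilon n$ is large. Let $m_0=\lfloor\epsilon n/10\rfloor$. Put $m=m_0$ if $m_0\ge100d$, and $m=\lfloor m_0/10^4\rfloor$ otherwise. With $\mu=\min\{m,d\}$ and $\nu=\max\{m,d\}$, we have, for small $c$,
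\begin{equation}\label{eq:params}
10^{-6}\epsilon n\le m\le\epsilon n/10,\qquad\mu\le\nu/100,\qquad\nu\le n/100,\qquad D\le\min\{\mu/2,\ m^2/n\}.
\end{equation}
The last inequality holds because $D\le c\kstar\le10^{12}c\,m^2d^2/n^3$.

Fix $z\in[0,1]^\mu$, to be chosen later. The two distributions are generated as follows.
\begin{enumerate}
\item Draw a uniformly random $m$-subset $S\subseteq[n]$. It will be the set of outliers.
\item Under $\QQ_0$, draw a uniformly random rank-$d$ projection $\Pi$ in $\RR^n$. Under $\QQ_1$, take a rank-$d$ projection whose overlap spectrum with $P_S$ is $z$, and conjugate it by a uniformly random element of $O(S)\times O(S^c)$ to obtain $\Pi$.
\item Let $Q\in\RR^{n\times d}$ be a uniformly random orthonormal basis of the range of $\Pi$. Let $W$ be an independent $d\times d$ Wishart matrix with identity scale and $n-m$ degrees of freedom. Output $X=QW^{1/2}$.
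\end{enumerate}

Each $z_i=1$ gives a vector in the column space of $X$ that is supported on $S$, that is, a spurious direction. The proof has four steps. First, every $z$ yields exactly Gaussian inliers. Second, the power of a test is controlled by the values $J_\kappa(z)$. Third, these values are controlled by the moments of $z$. Fourth, we choose $z$ with $k$ ones and unremarkable low moments.

\subsection{Step 1: The inliers are exactly Gaussian}

\begin{proposition}\label{prop:real}
Let $G=Q_{S^c}^\top Q_{S^c}$. Under either distribution, $X$ satisfies Assumption~\ref{as:cont} with $\Sigma_\xi=0$ and $\cP=N(0,\Sigmastar)$, where $\Sigmastar$ is distributed as $G$.
\end{proposition}
\begin{proof}
Fix $S$. The matrices $G$ and $W$ are independent, and their laws are invariant under orthogonal conjugation. So $W^{1/2}GW^{1/2}$ and $G^{1/2}WG^{1/2}$ have conjugation-invariant laws. They also have the same eigenvalues, and therefore the same law.

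The first is the Gram matrix of $X_{S^c}$. The second is distributed as the Gram matrix of an $(n-m)\times d$ matrix whose rows, given $G$, are i.i.d.\ $N(0,G)$. Both data matrices are invariant under left multiplication by $O(n-m)$, so they have the same law, and this law does not depend on $S$. The adversary picks $S$ at random and draws the rows in $S$ from their conditional law given $X_{S^c}$.
\end{proof}

\subsection{Step 2: Reduction to Jacobi polynomials}

Let $\mathrm{Adv}$ be the least number for which $|\EE_{\QQ_1}F-\EE_{\QQ_0}F|\le\mathrm{Adv}\sqrt{\Var_{\QQ_0}F}$ for all tests of degree $D$. Put $\omega=\sqrt{md}/n$.

\begin{proposition}\label{prop:adv}
We have
$\displaystyle\ \mathrm{Adv}^2\le\sum_{l=1}^D\big(C\sqrt{l/n}\big)^l\sum_{\kappa\vdash l}\frac{J_\kappa(z)^2}{\pi_\kappa\,l!\,\omega^{2l}}$.
\end{proposition}

For $\kappa\vdash l$, let $\psi_\kappa(A)$ be the projection of $A^{\otimes l}$ onto $V_\kappa$. We need two estimates.

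\begin{lemma}\label{lem:norms}
Let $\kappa\vdash l\le D$.
\begin{itemize}
\item[(a)] A projection $P$ of rank $s\in\{m,d\}$ has $\norm{\psi_\kappa(P)}^2\ge\pi_\kappa(s/8)^l$.
\item[(b)] $\norm{\EE_S\psi_\kappa(P_S)}^2\le\pi_\kappa\big(Cm\sqrt{l/n}\big)^l$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Assume that $P$ projects onto the first $s$ coordinates. Let $U=2^{-1/2}[I_s;\ \mathrm iI_s;\ 0]\in\mathbb C^{n\times s}$ and $E=UU^\top$. Since $U^\top U=0$, the tensor $E^{\otimes l}$ is traceless. Extend Lemma~\ref{lem:zonal}(a) bilinearly. The tensor $\pr_\kappa E^{\otimes l}$ lies in the complexification of $V_\kappa$ and has squared norm $\pi_\kappa\mathsf Z_\kappa(E\bar E)=\pi_\kappa\mathsf Z_\kappa(I_s)$. Its pairing with $\psi_\kappa(P)$ is $\pi_\kappa\mathsf Z_\kappa(U^\top PU)=2^{-l}\pi_\kappa\mathsf Z_\kappa(I_s)$. By Cauchy--Schwarz, $\norm{\psi_\kappa(P)}^2\ge4^{-l}\pi_\kappa\mathsf Z_\kappa(I_s)$. Finally, $\mathsf Z_\kappa(I_s)\ge(s/2)^l$.

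(b) Let $s_i=\mathbf 1[i\in S]-m/n$, and let $s'$ be an independent copy of $s$. Adding a multiple of the identity to $A$ does not change $\psi_\kappa(A)$. So the left side is at most
\[
\norm{\pr_\kappa\EE\operatorname{diag}(s)^{\otimes l}}^2=\pi_\kappa\,\EE\,\mathsf Z_\kappa(s_1s_1',\dots,s_ns_n').
\]
Every monomial in the products $s_is_i'$ has an expectation that is a square. By Lemma~\ref{lem:zonal}(c), the right side is therefore at most $\pi_\kappa\EE(\sum_is_is_i'g_i^2)^l$.

Let $\tilde S$ contain each index independently with probability $m/n$, and define $\tilde s$ from $\tilde S$ in the same way. Couple $S$ and $\tilde S$ as initial segments of one random ordering. By symmetry, $\EE[\tilde s\mid S]=(a-b)s$, where
\[
1-a=\EE(m-|\tilde S|)_+/m\le1/2,\qquad b=(1-a)m/(n-m)\le1/4 .
\]
By Jensen's inequality we may replace $s,s'$ by $\tilde s,\tilde s'$ in the absolute $l$th moment, at a cost of $16^l$. The summands are now independent and centered, with $j$th absolute moments at most $4(m/n)^22^jj!$. Bernstein's inequality bounds the $L^l$ norm of their sum by $C(m\sqrt{l/n}+l)$. The first term dominates because $l\le m^2/n$.
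\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adv}]
The law of $X$ given $\Pi$ is the same under both distributions. So we may replace $F=f_W(Q)$ by $f(\Pi)=\EE[F\mid\Pi]$, which has the same means and no larger variance. Averaging over $W$ and over the basis gives an $O(d)$-invariant polynomial in $Q$. Hence $f$ is a polynomial of degree at most $D$ in $\Pi=QQ^\top$.

If a tensor $T$ is orthogonal to all traceless tensors, then $\ip T{\Pi^{\otimes l}}$ is a combination of entries of contractions of $\Pi^{\otimes l}$. Since $\Pi^2=\Pi$ and $\tr\Pi=d$, it agrees with a polynomial of degree less than $l$. By induction, $f(\Pi)=\sum_{|\kappa|\le D}\ip{T_\kappa}{\psi_\kappa(\Pi)}$ with $T_\kappa\in V_\kappa$. Schur orthogonality gives
\[
\EE_{\QQ_0}f=T_\emptyset,\qquad\Var_{\QQ_0}f=\sum_{\kappa\ne\emptyset}\norm{T_\kappa}^2\,\frac{\norm{\psi_\kappa(\Pi)}^2}{\dim V_\kappa}.
\]

Next consider $\ip{\psi_\kappa(\Pi)}{\psi_\kappa(P_S)}$. By the same contraction argument, it equals $\pi_\kappa\mathsf Z_\kappa(P_S\Pi)$ plus a polynomial of lower degree in $\Pi$ that is invariant under $O(S)\times O(S^c)$. By the first fundamental theorem of invariant theory, the latter is a symmetric polynomial of lower degree in the overlap spectrum. By Schur orthogonality, the inner product is orthogonal to all polynomials of lower degree. It is therefore $J_\kappa$, evaluated at the overlap spectrum.

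Under $\QQ_1$, the vector $\EE[\psi_\kappa(\Pi)\mid S]$ is fixed by $O(S)\times O(S^c)$. By Lemma~\ref{lem:zonal}(b), it equals $J_\kappa(z)\psi_\kappa(P_S)/\norm{\psi_\kappa(P_S)}^2$. Cauchy--Schwarz now yields
\[
\mathrm{Adv}^2\le\sum_{1\le|\kappa|\le D}\frac{\dim V_\kappa}{\norm{\psi_\kappa(\Pi)}^2}\cdot\frac{\norm{\EE_S\psi_\kappa(P_S)}^2}{\norm{\psi_\kappa(P_S)}^4}\cdot J_\kappa(z)^2 .
\]
By Lemmas~\ref{lem:zonal}(a) and~\ref{lem:norms}, the first factor is at most $(16n^2/d)^l/l!$ and the second is at most $(C\sqrt{l/n}/m)^l/\pi_\kappa$.
\end{proof}

\subsection{Step 3: Moments control the Jacobi polynomials}

Rescale the spectrum by $z_i=\nu/n+\omega y_i$, and let $p_a=\sum_iy_i^a$, so that $p_0=\mu$. Put
\[
\alpha_0=1-\nu/n,\qquad\alpha_1=(1-2\nu/n)\sqrt{\mu/\nu},\qquad\alpha_2=-\mu/n .
\]
For sequences $u,v$ indexed from zero and for $a\ge2$, define
\[
\Phi_a(u)=\alpha_0u_{a-2}+\alpha_1u_{a-1}+\alpha_2u_a,\qquad\Psi_a(u,v)=\sum_{s+t=a-2}(\alpha_0u_sv_t+\alpha_1u_{s+1}v_t+\alpha_2u_{s+1}v_{t+1}),
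\]
and set $\Phi_1=\Psi_1=0$. We center the $p_a$ at the moments of the following measure, a rescaled Wachter law.

\begin{lemma}\label{lem:wachter}
There is a probability measure $\varrho$ on $[-3,3]$, with density at least $1/20$ on $[-1,1]$, whose moments satisfy $\rho_a=\Psi_a(\rho,\rho)$ for all $a\ge1$.
\end{lemma}
\begin{proof}
Let $b=\alpha_0(1+\alpha_2)$. Consider the Jacobi matrix with diagonal $(0,\alpha_1,\alpha_1,\dots)$ and squared off-diagonal $(\alpha_0,b,b,\dots)$. Its norm is at most $3$. Let $\varrho$ be its spectral measure at the first basis vector. The series $R(t)=\sum_a\rho_at^a$ equals $1/(1-\alpha_0t^2h)$, where $h=1+\alpha_1th+bt^2h^2$. With $R_1=(R-1)/t=\alpha_0thR$, we get
\[
t^2(\alpha_0R^2+\alpha_1R_1R+\alpha_2R_1^2)=\alpha_0t^2R^2(h-\alpha_0t^2h^2)=R-1 .
\]
This is the stated recursion.

The Stieltjes transform of $\varrho$ is $1/(y-\alpha_0g(y))$, where $g$ is that of the semicircle law with mean $\alpha_1$ and variance $b$. By~\eqref{eq:params}, on $[-1,1]$ we have $|g|=b^{-1/2}\le1.01$ and $|\operatorname{Im}g|\ge0.8$. The density there is $\alpha_0|\operatorname{Im}g|/(\pi|y-\alpha_0g|^2)\ge1/20$.
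\end{proof}

Define the \emph{moment discrepancies} $\tau_a=p_a-\mu\rho_a$, so that $\tau_0=0$. The next estimate loses only a factor $C^l$, which is what lets us reach degree linear in $d$.

\begin{proposition}\label{prop:jac}
For $\kappa\vdash l\le D$ and $0<t\le1$,
\[
J_\kappa(z)^2\le C^l\,\pi_\kappa\,l!\,\omega^{2l}\;t^{-l}\exp\Big(\sum_{a=1}^l\frac{t^a\tau_a^2}{2a}\Big).
\]
\end{proposition}
\begin{proof}
Since $l\le\mu$, a symmetric polynomial of degree at most $l$ is uniquely a polynomial in $\tau_1,\dots,\tau_l$. Give $\tau_a$ degree $a$, and use the inner product of Lemma~\ref{lem:zonal}(d) with $\tau_a$ in place of $p_a$. The adjoint of multiplication by $\tau_a$ is $\nabla_a=2a\,\partial/\partial\tau_a$. By Cauchy--Schwarz,
\[
J_\kappa(z)^2\le\norm{J_\kappa}^2\sum_{\gamma:\,\sum a\gamma_a\le l}\ \prod_a\frac{\tau_a^{2\gamma_a}}{(2a)^{\gamma_a}\gamma_a!}\le\norm{J_\kappa}^2\,t^{-l}\exp\Big(\sum_{a=1}^l\frac{t^a\tau_a^2}{2a}\Big).
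\]
Write $J_\kappa=\sum_{h=0}^lJ^{(h)}$, where $J^{(h)}$ is homogeneous of degree $l-h$ in $\tau$. Let $\mathsf Z_\kappa[\tau]$ denote $\mathsf Z_\kappa$ with $\tau_a$ substituted for the power sums. Then $J^{(0)}=\omega^l\pi_\kappa\mathsf Z_\kappa[\tau]$ has squared norm $2^l\pi_\kappa l!\,\omega^{2l}$. So it suffices to prove $\norm{J_\kappa}\le C^l\norm{J^{(0)}}$. We do so by solving the eigenvalue equation one degree at a time.

\emph{The operator.} Let $\phi(y,y')=\alpha_0+\alpha_1(y+y')/2+\alpha_2yy'$. In the variables $y$, and then by the chain rule in the power sums,
\begin{align*}
\cA&=-\sum_iy_i\partial_i+\frac2\mu\Big(\sum_i\phi(y_i,y_i)\partial_i^2+\sum_{i\ne j}\frac{\phi(y_i,y_j)}{y_i-y_j}\partial_i\Big)\\
&=\frac12\sum_{a\ge1}\Big(-p_a+\frac{\Psi_a(p,p)+(a-1)\Phi_a(p)}\mu\Big)\nabla_a+\frac1{2\mu}\sum_{a,b\ge1}\Phi_{a+b}(p)\nabla_a\nabla_b .
\end{align*}
Substitute $p=\mu\rho+\tau$. The terms of order $\mu$ cancel by Lemma~\ref{lem:wachter}. Write $\cA=\sum_{h\ge0}\cA_h$, where $\cA_h$ lowers the degree in $\tau$ by $h$. Taking leading forms in Lemma~\ref{lem:jacobi} gives $\cA_0\mathsf Z_{\kappa'}[\tau]=-\theta_{\kappa'}\mathsf Z_{\kappa'}[\tau]$. Now $|\rho_a|\le3^a$ and $|\alpha_i|\le1$. So for $h\ge1$, the operator $\cA_h$ is a combination, with coefficients at most $C^h$, of
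\[
\nabla_h,\qquad\sum_s\tau_s\nabla_{s+h},\qquad\sum_{a+b=h}\nabla_a\nabla_b,
\]
and, when $h\le2$, also of
\[
\frac1\mu\sum_{s,s'}\tau_s\tau_{s'}\nabla_{s+s'+h},\qquad\frac1\mu\sum_s(s+h-1)\tau_s\nabla_{s+h},\qquad\frac1\mu\sum_{a,b}\tau_{a+b-h}\nabla_a\nabla_b .
\]
All subscripts here are positive.

\emph{Operator norms.} Let $\norm\cdot_1$ be the $\ell_1$ norm of the coefficients. In degree at most $l$ we have $\sum_a\norm{\nabla_af}_1\le2l\norm f_1$. Any operator $T$ between two homogeneous components satisfies $\norm T^2\le\norm T_{1\to1}\norm{T^*}_{1\to1}$, because $\norm T^2$ is the spectral radius of $T^*T$. The adjoint exchanges $\tau_a$ and $\nabla_a$. Hence the first three operators have norms at most $\sqrt{2l}$, $2l$ and $2l\sqrt h$. The last three have norms at most $4l^2/\mu\le4l$. Thus $\norm{\cA_h}\le C_1^hl$ in degree at most $l$, for an absolute constant $C_1\ge1$.

\emph{The recursion.} The equation $\cA J_\kappa=-\theta_\kappa J_\kappa$ reads
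\[
(\cA_0+\theta_\kappa)J^{(h)}=-\sum_{g=1}^h\cA_gJ^{(h-g)} .
\]
By Lemmas~\ref{lem:jacobi} and~\ref{lem:zonal}(e), $J^{(h)}$ is a combination of the orthogonal vectors $\mathsf Z_{\kappa'}[\tau]$, where $\kappa'$ is obtained by removing $h$ boxes from $\kappa$. For these, $\theta_\kappa-\theta_{\kappa'}\ge h(1-2l/n)\ge h/2$. So the numbers $a_h=C_1^{-h}\norm{J^{(h)}}$ satisfy $a_h\le(2l/h)\sum_{g<h}a_g$. It follows that
\[
\sum_{h=0}^la_h\le a_0\prod_{h=1}^l\Big(1+\frac{2l}h\Big)=\binom{3l}la_0\le8^la_0,
\]
and hence $\norm{J_\kappa}\le(8C_1)^l\norm{J^{(0)}}$.
\end{proof}

There are at most $2^l$ partitions of $l$. Propositions~\ref{prop:adv} and~\ref{prop:jac} therefore give, for every spectrum $z$ and any $t_1,\dots,t_D\in(0,1]$,
\begin{equation}\label{eq:master}
\mathrm{Adv}^2\le\sum_{l=1}^D\bigg(\frac{C_2\sqrt{l/n}}{t_l}\bigg)^l\exp\Big(\sum_{a=1}^l\frac{t_l^a\tau_a^2}{2a}\Big),
\end{equation}
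where $C_2$ is an absolute constant.

\subsection{Step 4: Hiding the spurious directions}

The value $z_i=1$ corresponds to $y_i=\lambda$, where $\lambda=(1-\nu/n)/\omega$. Simply moving $k$ points to $\lambda$ gives $\tau_a\approx k\lambda^a$. The term $a=2$ alone then confines~\eqref{eq:master} to $k\lesssim\sqrt{\kstar}$. To go further, we contract the bulk of the spectrum to cancel the second moment. To cancel the third, we place a counterweight at $-\lambda_-$, where $\lambda_-=\frac12\sqrt{\nu/\mu}\in[5,\lambda]$. Note that $y_i\in[-\lambda_-,3]$ implies $z_i\in(0,0.02)$.

\begin{lemma}\label{lem:spectrum}
Let $q=3$ in case (a) of Theorem~\ref{thm:lower}, and let $q$ be the given integer in case (b). There is $y\in\RR^\mu$, with $k$ entries equal to $\lambda$ and the others in $[-\lambda_-,3]$, such that
\[
|\tau_a|\le2\lambda^a\quad(a\le q),\qquad|\tau_a|\le k(12\lambda)^a\quad(a>q).
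\]
\end{lemma}
\begin{proof}
Put $k'=k(\lambda/\lambda_-)^3$ in case (a) and $k'=0$ in case (b). Let $h_a=k\lambda^a+k'(-\lambda_-)^a$ and $\bar h=\max_{0\le a\le q}|h_a|$. Then $\bar h\le2k\lambda^q$, and $|h_a|\le2k\lambda^a$ for $a\ge q$.

We claim that $\bar h\le240^{-q}\mu$ when $c$ is small. In case (a), $h_3=0$, so
\[
\frac{\bar h}\mu\le\frac{2k\lambda^3}{\mu\lambda_-}\le\frac{4kn^3}{m^2d^2}\le\frac{Ck}{\kstar}\le C\sqrt c .
\]
In case (b), $\bar h=k\lambda^q$. The claim then follows from $\lambda^{-2}\ge10^{-6}\epsilon d/n$ and $\mu\ge10^{-6}\min\{\epsilon n,d\}$.

Let $g$ be the polynomial of degree at most $q$ with $\int_{-1}^1y^ag(y)\,dy=h_a$ for $0\le a\le q$. The $j$th Legendre polynomial is bounded by $1$ on $[-1,1]$, and its coefficients have $\ell_1$ norm at most $3^j$. Expanding $g$ in this basis gives $|g|\le12^q\bar h\le\mu/20$ on $[-1,1]$. By Lemma~\ref{lem:wachter},
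\[
\Theta=\mu\varrho-g(y)\mathbf 1_{[-1,1]}\,dy+k'\delta_{-\lambda_-}
\]
is a positive measure of mass $\mu-k$ on $[-\lambda_-,3]$. Cut it into consecutive pieces of unit mass and choose one point from each. Add $k$ points at $\lambda$.

The rounding changes the $a$th moment by at most the total variation of $y^a$ on $[-\lambda_-,3]$, which is at most $2\lambda^a$. Therefore $|\tau_a|\le|h_a-\int_{-1}^1y^ag|+2\lambda^a$. The first term vanishes for $a\le q$. For $a>q$ it is at most $2k\lambda^a+4k(12\lambda)^q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $z$ from Lemma~\ref{lem:spectrum}.

\emph{Parts (i) and (ii).} We use Proposition~\ref{prop:real}. Under $\QQ_1$, the eigenvalues of $G=I-Q_S^\top Q_S$ are the numbers $1-z_i$ and possibly some ones. Exactly $k$ are zero, and the others lie in $[0.98,1]$. Under $\QQ_0$, the range of $\Pi$ is that of a standard Gaussian $n\times d$ matrix $E$. So $G$ has full rank almost surely. By~\eqref{eq:params} and Gaussian concentration, its least eigenvalue is at least $\sigma_{\min}(E_{S^c})^2/\norm E^2\ge1/2$ with probability $1-e^{-\Omega(n)}$.

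Under $\QQ_1$, the space $\{Xv:v\perp\Sstar\}$ is a uniformly random $k$-dimensional subspace of $\RR^S$. Almost surely, its projection onto any $k$ coordinates of $S$ is surjective. This says that any $k$ outliers are independent modulo $\Sstar$.

\emph{Part (iii).} Let $t_l=C_3\sqrt{l/n}$, where $C_3$ is large in terms of $\delta$, and put
\[
\zeta=144\,t_D\lambda^2\le CC_3\sqrt{D/\kstar}.
\]
Choose $c$ small in terms of $C_3$. Then $\zeta\le1/2$, and in particular $t_l\le1$. Since $q+1\ge2$, Lemma~\ref{lem:spectrum} gives
\[
\sum_{a=1}^lt_l^a\tau_a^2\le4\sum_{a\ge1}\Big(\frac\zeta{144}\Big)^a+k^2\sum_{a>q}\big(\zeta\sqrt{l/D}\big)^a\le1+\frac{2k^2\zeta^{q+1}}D\,l .
\]
In case (a), $2k^2\zeta^4/D\le CC_3^4\,D\,(k/\kstar)^2\le1$. In case (b), $\zeta\le\frac12k^{-2/q}$, so $2k^2\zeta^{q+1}\le1$. In both cases the sum is at most $2l$. By~\eqref{eq:master},
\[
\mathrm{Adv}^2\le\sum_{l\ge1}(eC_2/C_3)^l\le\delta^2.\qedhere
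\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Given $X$, let $\cP$ be uniform on the points $\pm x_i$ with $i\notin S$. For $n=Cd$ with $C$ large, two facts hold with probability at least $0.99$. First, the covariance of $\cP$ has range $\Sstar$ and is at most $1.1^2\,\Sigmastar$. Second, for every $v$, at least three quarters of these points satisfy $|v^\top x_i|\ge0.275\sqrt{v^\top\Sigmastar v}$. The latter follows from the VC inequality, since the corresponding Gaussian probability exceeds $0.78$. So $\cP$ satisfies Assumption~\ref{as:clean} with $t_0=1/4$.

Feed the algorithm independent, uniformly random rows of $X$ with random signs. Each draw is an outlier with probability at most $\epsilon/10$, and otherwise has law $\cP$. By Markov's inequality, the sample is $\epsilon$-corrupted with probability at least $0.9$. Answer $\QQ_0$ exactly when the output is $\RR^d$. The answer is correct with probability at least $0.79$.
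\end{proof}

\section{Conclusions}

Against an adaptive adversary, polynomial time suffices to locate an $r$-dimensional subspace up to $\widetilde O(\epsilon^2r^2/n)$ extra dimensions for Gaussian inliers, and up to $O(\epsilon^2r)$ for small-ball inliers. Our lower bound indicates that neither can be improved by more than logarithmic factors. For constant $\epsilon$ and near-linear sample size, any polynomial reduction of the excess costs nearly as much as exact recovery. The lower bound is proved for low-degree tests, and not for all algorithms. Deriving it from a standard hardness assumption remains open, as does removing the factor $\log^4r$ for small $\epsilon$.

\begin{thebibliography}{99}
\small
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math.} 349, 2011.
\bibitem{BF} T. Baker, P. Forrester. The Calogero--Sutherland model and generalized classical polynomials. \emph{Comm. Math. Phys.} 188, 1997.
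\bibitem{BK} A. Bakshi, P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. \emph{SODA}, 2021.
\bibitem{BKW} A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
\bibitem{BLNH} A. Bandeira, K. Lucca, P. Nizi\'c-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. \emph{STOC}, 2025.
\bibitem{BCPV} A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. \emph{FOCS}, 2019.
\bibitem{CHLLN} C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{FOCS}, 2023.
\bibitem{CSV} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{CMF} G. Chen, J. Ma, S. Fattahi. RANSAC revisited: an improved algorithm for robust subspace recovery under adversarial and noisy corruptions. arXiv:2504.09648.
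\bibitem{DH} L. Demanet, P. Hand. Scaling law for recovering the sparsest element in a subspace. \emph{Inf. Inference} 3, 2014.
\bibitem{DHPT} I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.
\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{DKS} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. \emph{IEEE Trans. Inf. Theory} 67, 2021.
\bibitem{GSSV} C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.
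\bibitem{GW} R. Goodman, N. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem{GHR} V. Guruswami, J.-T. Hsieh, P. Raghavendra. Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold. \emph{FOCS}, 2024.
\bibitem{HP} U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.
\bibitem{HM} M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
\bibitem{JC} A. James, A. Constantine. Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. \emph{Proc. London Math. Soc.} 29, 1974.
\bibitem{JV} H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
\bibitem{KMW} D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS}, 2024.
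\bibitem{KWB} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{LZ} G. Lerman, T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.
\bibitem{Mac} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford, 1995.
\bibitem{MW} C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem{Mui} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{SWW} D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem{Wai} M. Wainwright. \emph{High-Dimensional Statistics}. Cambridge, 2019.
\bibitem{ZSWB} I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
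\bibitem{Zhang} T. Zhang. Robust subspace recovery by Tyler's M-estimator. \emph{Inf. Inference} 5, 2016.
\end{thebibliography}

\end{document}
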